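# Error-correcting sparse high-dimensional FFT based on rank-1 lattice sampling

Claude

*Autonomous unpublished manuscript*

We reconstruct a trigonometric polynomial with at most $s$ unknown frequencies in $[-N,N]^d\cap\mathbb Z^d$ when up to $E$ of its samples are arbitrarily wrong. We show that the first $n=2s+2E$ nodes of an explicit rank-1 lattice suffice. No smaller fixed sampling set does, provided the search space has at least $2s$ elements. In exact arithmetic, a deterministic algorithm computes the coefficient vector to a prescribed relative accuracy in $\tilde{\mathcal O}(n)+\mathcal O(ds)$ operations. A second one computes it exactly, for arbitrary coefficients, in $\tilde{\mathcal O}(ns^2+n^2)+\mathcal O(ds)$ operations. Both use an exponentially large lattice size and need the correct samples to be very accurate or exact, respectively. For polynomially bounded dynamic range and $1\le m\le\min\{s,d+E\}$, we also give a randomized method that uses $\tilde{\mathcal O}(s(d+E)/m)$ samples with $\tilde{\mathcal O}(m)$ correct bits each. If $s\le\min\{N,(2N+1)^{d/2}\}$, this trade-off is optimal up to logarithmic factors, even among adaptive methods.

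*Keywords and phrases:* trigonometric polynomials, rank-1 lattice, sparse fast Fourier transform, outliers, error correction, Prony's method.

*AMS Mathematics Subject Classification:* 65T40, 65T50, 42A10, 94B35.

## 1 Introduction

Let $\mathbb T^d\simeq[0,1)^d$ be the torus and write $\mathrm e(t):=\mathrm e^{2\pi\mathrm it}$. We study the reconstruction of a trigonometric polynomial

$$p(\boldsymbol x)=\sum_{\boldsymbol k\in\Gamma}\hat p_{\boldsymbol k}\,\mathrm e(\boldsymbol k\cdot\boldsymbol x),\qquad \Gamma:=[-N,N]^d\cap\mathbb Z^d,\qquad|\operatorname{supp}\hat p|\le s,\tag{1.1}$$

from sampling values, where $d,N,s\in\mathbb N$ and the support is unknown. For $\sqrt N\lesssim s\lesssim N^d$, the randomized dimension incremental method of Potts and Volkmer [19] takes $\mathcal O(ds^2N)$ samples and $\mathcal O(ds^3+ds^2N\log(sN))$ operations. Their variant based on Prony's method takes $\mathcal O(ds+dN)$ samples and $\mathcal O(ds^3)$ operations.

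Their analysis assumes that every sample is correct. A black box, however, may fail without notice, for instance when an inner iteration does not converge. We therefore assume only that the data $y_0,\dots,y_{n-1}$ obtained at the nodes $\boldsymbol x_0,\dots,\boldsymbol x_{n-1}$ satisfy

$$|y_j-p(\boldsymbol x_j)|\le\eta\qquad\text{for all but at most $E$ indices } j.\tag{1.2}$$

We call the exceptional indices *outliers*. Their positions and values are arbitrary and may be chosen with full knowledge of $p$ and of the nodes.

Without outliers, the bounds of [19] have been improved several times. Kämmerer, Krahmer and Volkmer [15] use multiple random rank-1 lattices. Gross, Iwen, Kämmerer and Volkmer [10] reach $\mathcal O(ds\log^{\mathcal O(1)}|\Gamma|)$ samples and operations. For discrete signals, Kapralov [16] obtains $\mathcal O(s\log N)$ samples in sublinear time in one dimension, and Cheraghchi and Lyu [4] treat power-of-two grids of every dimension. The error bounds in [4, 10, 16] contain a norm of the perturbation, so they give no information when an outlier is large. For exact data, Prony's method and a Kronecker substitution need only $2s$ samples, cf. [1, 12].

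Outliers at *random* positions can be handled by $\ell_1$ minimization [17], at a cost polynomial in $|\Gamma|$. They are also the main subject of Chen and De [3], who in addition give a sample-efficient method for adversarial outliers under a granularity condition.

Arbitrary outliers have been studied in sparse interpolation. Comer, Kaltofen and Pernet [5] decode uniquely from $2s(2E+1)$ values. Kaltofen and Yang [14] compute a list of candidates from $\lfloor4E/3+2\rfloor s$ values, and Dragotti and Lu [6] need more than $2sE$ values. Kaltofen and Pernet [13] search for uncorrupted arithmetic progressions among the indices. For $E$ of order $s$, all these algorithms use a number of samples of order $s^2$. On the other hand, it is shown in [13] that about $2s+2E$ suitable values determine a sparse polynomial in characteristic zero. See also [21] for finite fields. To our knowledge, no decoder with $\mathcal O(s+E)$ samples and cost polynomial in $s$, $E$ and $\log|\Gamma|$ has been available.

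This paper gives such a decoder. The main idea is to sample along a very short piece of a rank-1 lattice. There, $p$ is close to an algebraic polynomial of degree less than $2s$, whatever its frequencies are. The samples thus nearly form a Reed–Solomon codeword, and we can remove the outliers *before* any frequency is known. The finite differences of this algebraic polynomial are, up to scaling, the $2s$ moments that Prony's method requires. The approximation error is of higher order in the step size than each of these differences, which is why no further sample is needed.

With $\tilde{\mathcal O}$ hiding logarithmic factors, we obtain the following results.

- From $n=2s+2E$ sufficiently accurate samples, $\hat p$ can be computed deterministically to a prescribed relative accuracy in $\tilde{\mathcal O}(n)+\mathcal O(ds)$ operations. For $\eta=0$, it can be computed exactly in $\tilde{\mathcal O}(ns^2+n^2)+\mathcal O(ds)$ operations (Theorem 2.5). In particular, $\mathcal O(s)$ samples tolerate any fixed fraction of outliers below $1/2$.
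- If the dynamic range of the coefficients is bounded, a randomized method trades the accuracy of the samples against their number, down to logarithmically many bits (Theorem 2.6).
- For $2s\le|\Gamma|$, the number $2s+2E$ is optimal for fixed sampling sets. For $s\le\min\{N,\sqrt{|\Gamma|}\}$, the trade-off is optimal up to logarithmic factors in the range specified in Section 3. In particular, high accuracy is then unavoidable if a constant fraction of the samples may be wrong.

The case $E=0$ is essentially classical, and the contribution lies in the dependence on $E$. Several tools are borrowed. The error locator is that of Welch and Berlekamp [22]. Its use for band-limited signals goes back to Wolf [23], and versions for inexact real data appear in [2, 20]. Aliasing modulo several primes is used in [11], and Prony's method inside aliasing classes in [9].

The paper is organized as follows. Section 2.1 collects estimates for samples along a short piece of a rank-1 lattice. Section 2.2 presents and analyzes the reconstruction from $2s+2E$ samples, and Section 2.3 reduces the required accuracy. Section 3 contains the lower bounds, and Section 4 summarizes the results.

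## 2 Reconstruction of trigonometric polynomials from corrupted samples

We count exact arithmetic operations, comparisons, rounding, and evaluations of $\exp$, $|\cdot|$ and $\arg$ at unit cost. The choice of parameters and nodes does not depend on the data and is not counted. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of $s$, $E$, $d$, $N$ and, in Section 2.3, of $m$ and $1/\delta$. All other implied constants are absolute. For an algebraic polynomial, $\|\cdot\|_1$ is the $\ell_1$ norm of its coefficients.

We use three known facts.

**(F1)** Polynomial multiplication, multipoint evaluation and interpolation of size $n$ take $\tilde{\mathcal O}(n)$ operations. So do multiplication by a transposed Vandermonde matrix and the solution of such a system [8, 12].

**(F2)** Let $\deg Y<\deg Z=n$ and $0\le e<n$. The fast Euclidean algorithm computes polynomials $Q\ne0$ and $F$ with $\deg Q\le e$, $\deg F<n-e$ and $QY\equiv F\pmod Z$ in $\tilde{\mathcal O}(n)$ operations [8, Chapters 5 and 11]. A Reed–Solomon code of length $n$ and dimension $d$ can be decoded from $\lfloor(n-d)/2\rfloor$ errors in $\tilde{\mathcal O}(n)$ field operations [7].

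**(F3)** Let $A$ be monic of degree $\ell\geq 2$ with all zeros in the unit disk, and let $b\ge\ell\log\ell$. Then $\alpha_1,\dots,\alpha_\ell$ with $\|A-\prod_i(X-\alpha_i)\|_1\le2^{-b}\|A\|_1$ can be computed in $\mathcal O(\ell\log^2\ell\,(\log^2\ell+\log b))$ operations [18].

### 2.1 Samples along a short piece of a rank-1 lattice

Fix integers $R\ge1$ and $M\ge2\pi R$, and set $h:=2\pi R/M\le1$. For a complex vector $c=(c_a)_{a=-R}^R$ we define

$$u_c(j):=\sum_ac_a\,\mathrm e(aj/M),\qquad w_a:=\frac{\mathrm e(a/M)-1}{h},\qquad\mu_\nu(c):=\sum_ac_aw_a^\nu .$$

Suppose that $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z$ maps $\operatorname{supp}\hat p$ injectively into $[-R,R]\cap\mathbb Z$. Then the samples of $p$ along the rank-1 lattice with generating vector $\boldsymbol z$ and size $M$ are $p(j\boldsymbol z/M)=u_c(j)$, where $c_{\boldsymbol k\cdot\boldsymbol z}=\hat p_{\boldsymbol k}$.

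Since $4|t|\le|\mathrm e(t)-1|\le2\pi|t|$ for $|t|\le1/2$, we have

$$|w_a|\le1,\qquad|w_a-w_{a'}|\ge\frac1{2R}\quad(a\ne a').\tag{2.1}$$

Expanding $\mathrm e(aj/M)=(1+hw_a)^j$ gives $u_c(j)=\sum_\nu\binom j\nu h^\nu\mu_\nu(c)$. Its truncation

$$P_{c,D}(X):=\sum_{\nu<D}\binom X\nu h^\nu\mu_\nu(c)$$

is an algebraic polynomial of degree less than $D$. With the forward difference $\Delta$, it satisfies

$$\Delta^\nu P_{c,D}(0)=h^\nu\mu_\nu(c)\quad(\nu<D),\qquad|u_c(j)-P_{c,D}(j)|\le2^nh^D\|c\|_1\quad(0\le j<n).\tag{2.2}$$

**Lemma 2.1.** *(i) Let $J\subset\{0,\dots,n-1\}$ be non-empty and let $F$ be a polynomial of degree less than $|J|$. Then, for integers $0\le j,\nu<n$,*

$$|F(j)|\le3^n\max_J|F|,\qquad|\Delta^\nu F(0)|\le6^n\max_J|F|.$$

*(ii) If $c$ has at most $\ell\ge1$ non-zero entries, then $\|c\|_\infty\le(4R)^{\ell-1}\max_{\nu<\ell}|\mu_\nu(c)|$.*

*Proof.* (i) Let $J=\{j_1<\dots<j_\ell\}$ and $j\notin J$. The $i$-th largest distance from $j$ to another point of $\{0,\dots,n-1\}$ is at most $n-i$. Hence the Lagrange polynomial belonging to $j_i$ has modulus at most

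$$\frac{(n-1)(n-2)\cdots(n-\ell+1)}{(i-1)!\,(\ell-i)!}$$

at $j$. These bounds sum to $\binom{n-1}{\ell-1}2^{\ell-1}\le3^n$. The second estimate follows from $|\Delta^\nu F(0)|\le2^\nu\max_{0\le j\le\nu}|F(j)|$.

(ii) For $a\in\operatorname{supp}c$, write

$$\sum_\nu\lambda_\nu X^\nu=\prod_{a'\in\operatorname{supp}c\setminus\{a\}}\frac{X-w_{a'}}{w_a-w_{a'}}.$$

Then $c_a=\sum_\nu\lambda_\nu\mu_\nu(c)$, and $\sum_\nu|\lambda_\nu|\le(4R)^{\ell-1}$ by (2.1). ∎

### 2.2 Reconstruction from $2s+2E$ samples

#### 2.2.1 The method

Step 1 of Algorithm 1 turns corrupted samples into approximate moments and makes no use of sparsity. Step 2 is a form of Prony's method that does not need the exact number of terms. In each step we solve a homogeneous system with more unknowns than equations, and any non-zero solution will do.

**Algorithm 1** (approximate reconstruction).

*Input:* $R$, $M$, $s$, $E$, $D\ge2s$, and values $y_0,\dots,y_{n-1}$ with $n=D+2E$.

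1. *Moments.*
   - (a) Find $Q\ne0$ and $F$ with $\deg Q\le E$, $\deg F<n-E$ and $F(j)=y_jQ(j)$ for $0\le j<n$.
   - (b) Discard $E$ indices with the smallest values $|Q(j)|$. Let $\tilde P$, of degree less than $D$, interpolate $y_j$ at $D$ of the remaining indices.
   - (c) Set $\tilde\mu_\nu:=h^{-\nu}\Delta^\nu\tilde P(0)$ for $\nu<2s$.
2. *Frequencies and coefficients.*
   - (a) Find $A=\sum_{i=0}^sA_iX^i$ with $\|A\|_1=1$ and $\sum_iA_i\tilde\mu_{\nu+i}=0$ for $\nu<s$.
   - (b) With $K:=4(12R)^{s+1}$, compute $\tilde A=\prod_{i=1}^{s+1}(X-\alpha_i)$ such that $\|X^{s+1}+KA-\tilde A\|_1\le1$.
   - (c) Let $C$ be the set of integers $a\in[-R,R]$ with $|w_a-\alpha_i|<1/(4R)$ for some $i$.
   - (d) Compute $\tilde c$, supported on $C$, with $\mu_\nu(\tilde c)=\tilde\mu_\nu$ for $\nu<|C|$.

*Output:* $\tilde P$ and $\tilde c$.

By (2.1), each $\alpha_i$ contributes at most one element to $C$. Thus $|C|\le s+1\le2s$, and step 2d is well defined.

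A single run may overlook very small coefficients and very small outliers. Algorithm 2 uncovers them by subtracting an exact interpolant and running Algorithm 1 on the residual. It uses the constant

$$\Theta:=(150R)^{2n}.$$

**Algorithm 2** (exact reconstruction).

*Input:* $R$, $M$, $s$, $E$, and values $y_0,\dots,y_{n-1}$ with $n=2s+2E$.

Start with empty sets $I$ (frequencies), $J$ (interpolation indices) and $O$ (outliers). Repeat the following steps.

1. Compute $v$, supported on $I$, with $u_v(j)=y_j$ for $j\in J$.
2. If $u_v(j)\ne y_j$ for at most $E$ indices, return $v$.
3. Apply Algorithm 1 with $D=2s$ to the values $y_j-u_v(j)$, obtaining $\tilde P$ and $\tilde c$.
4. If some $a\notin I$ satisfies $|\tilde c_a|>2\Theta^{-2}\|\tilde c\|_1$, add one such $a$ to $I$. Otherwise move an index $j^*\in J$ with the largest $|\tilde P(j^*)|$ from $J$ to $O$.
5. Add to $J$ one index outside $J\cup O$.

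#### 2.2.2 Detection of frequencies and outliers

Step 1 of Algorithm 1 need not discard every outlier. The next lemma rests on the observation that those it keeps are small.

**Lemma 2.2.** *Let $c$ be arbitrary, and let $|y_j-u_c(j)|\le\eta$ for all but at most $E$ indices. Put $\eta':=\eta+2^nh^D\|c\|_1$. Then step 1 of Algorithm 1 yields*

$$|\tilde P(j)-P_{c,D}(j)|\le27^n\eta'\quad(0\le j<n),\qquad|\tilde\mu_\nu-\mu_\nu(c)|\le54^nh^{-\nu}\eta'\quad(\nu<2s).$$

*Proof.* Write $P=P_{c,D}$ and $Q_{\max}=\max_{0\le j<n}|Q(j)|>0$. The polynomial $F-QP$ has degree less than $n-E$, and its value at $j$ is $Q(j)(y_j-P(j))$. By (2.2), this value has modulus at most $\eta'Q_{\max}$ at $n-E$ or more indices. Lemma 2.1 (i) gives

$$|Q(j)|\,|y_j-P(j)|\le3^n\eta'Q_{\max}\qquad(0\le j<n).$$

Let $j$ be an index that was not discarded. On the $E+1$ points consisting of $j$ and the discarded indices, we have $|Q|\le|Q(j)|$. Since $\deg Q\le E$, Lemma 2.1 (i) gives $Q_{\max}\le3^n|Q(j)|$. Consequently, $|y_j-P(j)|\le9^n\eta'$.

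The polynomial $\tilde P-P$ has degree less than $D$ and is therefore bounded by $9^n\eta'$ at $D$ indices. A third application of Lemma 2.1 (i), together with (2.2), proves both assertions. ∎

**Lemma 2.3.** *Let $c$ have at most $s$ non-zero entries, and let $|\tilde\mu_\nu-\mu_\nu(c)|\le\varepsilon$ for $\nu<2s$. Then step 2 of Algorithm 1 yields $\|\tilde c-c\|_1\le(30R)^{3s}\varepsilon$.*

*Proof.* For $\nu<s$ we have

$$\Big|\sum_ac_aA(w_a)w_a^\nu\Big|=\Big|\sum_iA_i\big(\mu_{\nu+i}(c)-\tilde\mu_{\nu+i}\big)\Big|\le\varepsilon .$$

Lemma 2.1 (ii), applied to the vector $(c_aA(w_a))_a$, gives $|c_aA(w_a)|\le(4R)^{s-1}\varepsilon$.

Put $\tau:=K(4R)^{s-1}\varepsilon$. We claim that $C$ contains every $a$ with $|c_a|>\tau$. For such an $a$ we have $K|A(w_a)|\le1$, and so $|\tilde A(w_a)|\le3$. Suppose that $a\notin C$. Then, for every $i$,

$$\frac{|w_a-\alpha_i|}{1+|\alpha_i|}\ge\frac{|w_a-\alpha_i|}{2+|w_a-\alpha_i|}\ge\frac1{12R}.$$

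Moreover, $\prod_i(1+|\alpha_i|)\ge\|\tilde A\|_1\ge K$. Hence $|\tilde A(w_a)|\ge K(12R)^{-s-1}=4$, a contradiction.

It follows that the part of $c$ outside $C$ has $\ell_1$ norm at most $s\tau$. The first $|C|$ moments of $\tilde c-c|_C$ are then bounded by $\varepsilon+s\tau\le(s+1)\tau$. Lemma 2.1 (ii) and $(s+1)^2\le4^s$ yield

$$\|\tilde c-c\|_1\le(s+1)^2(4R)^s\tau+s\tau\le2(s+1)^2(4R)^s\tau=24(s+1)^2\,192^sR^{3s}\varepsilon\le(30R)^{3s}\varepsilon .\qquad∎$$

For $D=2s$ we have $108^n(30R)^{3s}\le108^n(30R)^{3n/2}\le\Theta$. For an $s$-sparse vector $c$, the two lemmas therefore combine to

$$\|\tilde c-c\|_1\le\Theta\,\big(h\|c\|_1+h^{1-2s}\eta\big).\tag{2.3}$$

The first term tends to zero with $h$. For Algorithm 2 we also need that a nearly $\ell$-sparse vector cannot be small at $\ell$ nodes.

**Lemma 2.4.** *Let $h\le1/\Theta$ and $1\le\ell\le n$. Suppose that the part of $c$ outside some set $I$ of $\ell$ integers has $\ell_1$ norm at most $\|c\|_1/\Theta$. Then every $J\subset\{0,\dots,n-1\}$ with $|J|=\ell$ satisfies*

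$$\max_{j\in J}|u_c(j)|\ge h^{\ell-1}\|c\|_1/\Theta .$$

*In particular, every square matrix $(\mathrm e(aj/M))_{j\in J,\,a\in I}$ with $I\subset[-R,R]$ is invertible.*

*Proof.* We may assume $\|c\|_1=1$. Put $\kappa:=n(4R)^n$ and note that $(2^n+1)6^n\kappa\le(144R)^n\le\Theta$. By Lemma 2.1 (ii), there is $\nu<\ell$ with

$$|\mu_\nu(c|_I)|\ge\frac{1-1/\Theta}{\ell(4R)^{\ell-1}}\ge\frac2\kappa .$$

Thus $|\mu_\nu(c)|\ge2/\kappa-1/\Theta\ge1/\kappa$. By (2.2) and Lemma 2.1 (i), we obtain $\max_J|P_{c,\ell}|\ge6^{-n}h^{\ell-1}/\kappa$. The remainder estimate in (2.2) now gives

$$\max_J|u_c|\ge h^{\ell-1}\Big(\frac1{6^n\kappa}-2^nh\Big)\ge\frac{h^{\ell-1}}\Theta .\qquad∎$$

#### 2.2.3 Number of samples and arithmetic complexity

We take $\boldsymbol z:=(1,2N+1,\dots,(2N+1)^{d-1})^\top$ and $R:=(|\Gamma|-1)/2$. The map $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z$ is a bijection from $\Gamma$ onto $[-R,R]\cap\mathbb Z$. It is inverted in $\mathcal O(d)$ operations by reading off balanced digits, and we identify $\hat p$ with $c$ accordingly.

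**Theorem 2.5.** *Let $p$ be of the form (1.1), let $E\ge0$ and $n=2s+2E$, and let the data at the nodes $\boldsymbol x_j=j\boldsymbol z/M$, $0\le j<n$, satisfy (1.2).*

*(i) Let $0<\varepsilon<1$, $M\ge4\pi R\Theta/\varepsilon$ and $\eta\le h^{2s}\|\hat p\|_1$. Then Algorithm 1 with $D=2s$ returns at most $s+1$ terms with*

$$\|\tilde c-\hat p\|_1\le\varepsilon\|\hat p\|_1$$

*in $\tilde{\mathcal O}(n)+\mathcal O(ds)$ operations. If all non-zero coefficients have modulus at least $\theta\|\hat p\|_1$ and $\varepsilon\le\theta/4$, then the entries of $\tilde c$ with modulus above $\theta\|\tilde c\|_1/2$ give exactly $\operatorname{supp}\hat p$.*

*(ii) Let $M\ge2\pi R\Theta^3$ and $\eta=0$. Then Algorithm 2 returns $\hat p$ exactly in $\tilde{\mathcal O}(ns^2+n^2)+\mathcal O(ds)$ operations, with no condition on the sizes of the coefficients or of the outliers.*

*Proof.* (i) By (2.3), the error is at most $2\Theta h\|c\|_1\le\varepsilon\|c\|_1$. For the statement on the support, let $c\neq0$ be normalized to $\|c\|_1=1$. The entries of $\tilde c$ have modulus at least $3\theta/4$ on the support and at most $\theta/4$ elsewhere. The threshold lies between $3\theta/8$ and $5\theta/8$.

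We turn to the cost. Step 1a is (F2) with $Z=\prod_{j<n}(X-j)$ and the interpolant $Y$ of the data. Step 2a is (F2) with $Z=X^{2s}$, $Y=\sum_\nu\tilde\mu_\nu X^\nu$ and $e=s$, followed by reversing the $s+1$ coefficients. Step 1c is a convolution, since

$$\frac{\Delta^\nu\tilde P(0)}{\nu!}=\sum_{j\le\nu}\frac{\tilde P(j)}{j!}\,\frac{(-1)^{\nu-j}}{(\nu-j)!}.$$

In step 2b, all zeros have modulus at most $K+1$. After scaling the variable by this factor, (F3) applies with $b=\mathcal O(s\log K+s\log s)$. In step 2c, the only possible $a$ for a given $\alpha_i$ is the integer nearest to $M\arg(1+h\alpha_i)/(2\pi)$. The remaining steps are covered by sorting and (F1). Converting the result to frequencies in $\Gamma$ costs $\mathcal O(ds)$.

(ii) Here $h\le\Theta^{-3}$. We show that, at the start of every pass, $I\subset\operatorname{supp}c$, the set $O$ consists of outliers, $|J|=|I|$ and $J\cap O=\emptyset$. This holds initially. Assume that it holds for some pass.

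By Lemma 2.4, the vector $v$ exists. The residual $c':=c-v$ is supported within $\operatorname{supp}c$, and $y_j-u_v(j)=u_{c'}(j)$ except at the outliers. If step 2 returns, then $u_{c'}$ vanishes at $n-2E=2s$ or more indices, and Lemma 2.4 forces $c'=0$. Conversely, step 2 returns if $c'=0$.

So let $c'\ne0$. By (2.3),

$$\|\tilde c-c'\|_1\le\Theta^{-2}\|c'\|_1,\qquad\tfrac12\|c'\|_1\le\|\tilde c\|_1\le2\|c'\|_1 .$$

In the first case of step 4 we have $|\tilde c_a|>\Theta^{-2}\|c'\|_1$. Hence $c_a=c'_a\ne0$, and $a$ is a new element of $\operatorname{supp}c$.

In the second case, the part of $c'$ outside $I$ has $\ell_1$ norm at most

$$(4(s+1)+1)\,\Theta^{-2}\|c'\|_1\le\|c'\|_1/\Theta .$$

In particular, $I\ne\emptyset$. Lemma 2.4 gives $\max_J|u_{c'}|\ge\gamma:=h^{s-1}\|c'\|_1/\Theta$. By Lemma 2.2 and (2.2),

$$|\tilde P(j)-u_{c'}(j)|\le(27^n+1)2^nh^{2s}\|c'\|_1\le\Theta h^{2s}\|c'\|_1\le\gamma/3\qquad(0\le j<n).$$

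Therefore $|u_{c'}(j^*)|\ge\gamma/3>0$. Since $j^*\in J$, we have $u_{c'}(j^*)=u_c(j^*)-y_{j^*}$. Thus $j^*$ is a new outlier.

Before step 5 we have $|J|+|O|<s+E\le n$, so a fresh index exists and the invariant is restored. Every pass that does not return increases $|I|+|O|$. Hence there are at most $s+E+1$ passes.

Between two passes, the matrix of step 1 either gains a row and a column or has one row replaced. It remains invertible, so its inverse can be updated in $\mathcal O(s^2)$ operations. The rest of a pass costs $\tilde{\mathcal O}(n)$ by (F1) and part (i). ∎

With the smallest admissible $M$, part (i) asks for $\mathcal O\big(s\,(nd\log(2N+1)+\log(1/\varepsilon))\big)$ correct bits per sample.

### 2.3 Reducing the required accuracy

The high accuracy above is caused by resolving $s$ frequencies on one short line. We now use many short lines, each of which corrects $m$ outliers on its own. FFTs across the lines split the moments into classes that typically contain at most $m$ frequencies. Finally, the frequency vectors are read from phase shifts that are protected by a Reed–Solomon code.

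Let $m\in\mathbb N$, a bound $\Lambda\ge1$ on the dynamic range, and $\delta\in(0,1/2]$ be given. Put

$$L:=\log\big(2sdN(E+1)/\delta\big).$$

*Lattices.* Let $G:=\lceil s^2/\delta\rceil$ and $R:=dNG$. Draw $\boldsymbol z$ uniformly from $\{1,\dots,G\}^d$. Let $T$ be the least odd integer that is at least $\max\{L,13\log((4R+2)/\delta)\}$, and let $M_0:=\lceil2+60s\log(2R)/m\rceil$. Draw $M_1,\dots,M_T$ independently and uniformly from the primes in $(M_0,2M_0]$.

*Shifts.* Put

$$m':=\min\{m,d\},\qquad S:=\Big\lfloor\frac{10E}{mT}\Big\rfloor,\qquad B:=\Big\lceil\frac d{m'}\Big\rceil+2S .$$

Let $q$ be the least prime above $\max\{2N,Bm'\}$ and let $H:=2dNq+1$. For $1\le i\le Bm'$ and $1\le\ell\le B$ define

$$\boldsymbol v_i:=(1,i,\dots,i^{d-1})^\top\bmod q,\qquad\boldsymbol\xi_\ell:=H^{-m'}\sum_{i=1}^{m'}H^{i-1}\boldsymbol v_{(\ell-1)m'+i}.$$

*Step size.* Let $M$ be the least integer for which $h=2\pi R/M$ is positive and satisfies

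$$40\cdot108^{6m}(30R)^{3m}s\Lambda\,h^{2m}\le H^{-m}.\tag{2.4}$$

We set $b:=4m\log_2(1/h)$.

**Algorithm 3** (reconstruction from samples of limited accuracy).

*Subroutine* $\mathrm{Est}(\boldsymbol\xi)$.

- (a) For $1\le i\le T$ and $0\le t<M_i$, sample along the line $\boldsymbol\xi+(t/M_i+j/M)\boldsymbol z$, $0\le j<6m$. Apply step 1 of Algorithm 1 to this line, with $(s,E,D)$ replaced by $(m,m,4m)$. Call the results $\tilde\mu_\nu^{(i,t)}$.
- (b) For all $i$, all $\nu<2m$ and all residues $r$ modulo $M_i$, compute $M_i^{-1}\sum_t\tilde\mu_\nu^{(i,t)}\mathrm e(-rt/M_i)$ by FFTs.
- (c) For each $(i,r)$, apply step 2 of Algorithm 1 with sparsity $m$ to these $2m$ numbers. The entries with $a\equiv r\pmod{M_i}$ define $\tilde c_a^{(i)}$.
- (d) Return the entrywise median of $\tilde c^{(1)},\dots,\tilde c^{(T)}$, taken separately for real and imaginary parts.

*Main part.*

1. For each block $\ell=1,\dots,B$, compute $f^{(\ell)}:=\mathrm{Est}(\boldsymbol0)$ and $g^{(\ell)}:=\mathrm{Est}(\boldsymbol\xi_\ell)$ from evaluations of its own.
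2. Let $f$ be the entrywise median of the $f^{(\ell)}$, and let $\mathcal A:=\{a:|f_a|>1/2\}$. Stop if $|\mathcal A|>s$.
3. For $a\in\mathcal A$ and each $\ell$, round $\arg\big(g_a^{(\ell)}\overline{f_a^{(\ell)}}\big)/(2\pi)$ modulo $1$ to a multiple of $H^{-m'}$, with $\arg0:=0$. Read off its $m'$ balanced digits in base $H$.
4. Reduce these $Bm'$ digits modulo $q$ and decode them in the Reed–Solomon code $\boldsymbol k\mapsto(\boldsymbol k\cdot\boldsymbol v_i\bmod q)_i$. Output the resulting $\boldsymbol k\in\Gamma$ with the coefficient $f_a$.

All nodes lie on shifted rank-1 lattices with generating vector $\boldsymbol z$ and are fixed before any sample is taken. Repeated evaluations at one node count separately in (1.2).

**Theorem 2.6.** *Algorithm 3 uses*

$$n=\mathcal O\Big(\Big(1+\frac{sL}m\Big)\big(E+(d+m)L\big)\Big)$$

*samples and $\tilde{\mathcal O}(n+s(d+E))$ operations, and $b=\mathcal O(mL+\log\Lambda)$. For every $I\subset\Gamma$ with $|I|\le s$, the following holds with probability at least $1-\delta$. For all $p$ with support $I$ and $1\le|\hat p_{\boldsymbol k}|\le\Lambda$ on $I$, and all data satisfying (1.2) with $\eta\le2^{-b}$, the algorithm returns $I$ and every coefficient with error at most $1/4$.*

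*Proof.* *The random choices.* Two distinct frequencies have the same value $\boldsymbol k\cdot\boldsymbol z$ with probability at most $1/G$. Hence $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z$ is injective on $I$ with probability at least $1-\delta/2$. Fix such a $\boldsymbol z$ and let $\mathcal A_0\subset[-R,R]$ be the image of $I$.

The interval $(M_0,2M_0]$ contains at least $M_0/(3\log(2M_0))$ primes, by the classical quantitative form of Bertrand's postulate. At most $\log(2R)/\log M_0$ of them divide a given non-zero integer of modulus at most $2R$. Thus distinct integers in $[-R,R]$ are congruent modulo $M_i$ with probability at most $6\log(2R)/M_0\le m/(10s)$.

Call $i$ *good for* $a$ if the class of $a$ modulo $M_i$ contains at most $m$ elements of $\mathcal A_0$. By Markov's inequality, this has probability at least $0.9$. By Hoeffding's inequality and a union bound, every integer $a\in[-R,R]$ has at least $0.7T$ good indices, except with probability $(2R+1)\mathrm e^{-0.08T}\le\delta/2$. We assume this event from now on. It depends on $p$ only through $I$, and the rest of the argument is deterministic.

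*One call of the subroutine.* Consider a call $\mathrm{Est}(\boldsymbol\xi)$ with at most $mT/10$ outliers. Put $c_{\boldsymbol k\cdot\boldsymbol z}:=\hat p_{\boldsymbol k}\,\mathrm e(\boldsymbol k\cdot\boldsymbol\xi)$ for $\boldsymbol k\in I$, and $c_a:=0$ otherwise. For at least $0.9T$ indices $i$, every line $(i,t)$ has at most $m$ outliers. Fix such an $i$.

The true values on the line $(i,t)$ are $u_{c^{(t)}}(j)$, where $c^{(t)}_a=c_a\,\mathrm e(at/M_i)$ and $\|c^{(t)}\|_1\le s\Lambda$. Since $\eta\le h^{4m}$, Lemma 2.2 gives

$$|\tilde\mu_\nu^{(i,t)}-\mu_\nu(c^{(t)})|\le\varepsilon:=2\cdot108^{6m}s\Lambda\,h^{2m}\qquad(\nu<2m).$$

By the aliasing formula, step (b) yields the moments of the restriction of $c$ to each class modulo $M_i$, again with error at most $\varepsilon$. If $i$ is also good for $a$, then Lemma 2.3 and (2.4) give

$$|\tilde c_a^{(i)}-c_a|\le(30R)^{3m}\varepsilon\le H^{-m}/20 .$$

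For each $a$, this holds for at least $0.6T$ indices $i$. The median therefore differs from $c_a$ by at most $H^{-m}/10$, for all $a$ simultaneously.

*The main part.* At most $S$ blocks contain more than $mT/10$ outliers. We call the other blocks intact. Since $B>2S$, they form a majority. Hence $\mathcal A=\mathcal A_0$ and $|f_{\boldsymbol k\cdot\boldsymbol z}-\hat p_{\boldsymbol k}|\le1/4$ for $\boldsymbol k\in I$.

Let $a=\boldsymbol k\cdot\boldsymbol z$ with $\boldsymbol k\in I$. In an intact block, $f_a^{(\ell)}$ and $g_a^{(\ell)}$ have relative errors at most $H^{-m}/10$. The number rounded in step 3 is then within $H^{-m}/20$ of $\boldsymbol k\cdot\boldsymbol\xi_\ell$ modulo $1$, so rounding recovers this value. Its balanced digits are the integers $\boldsymbol k\cdot\boldsymbol v_i$ of the block, because $|\boldsymbol k\cdot\boldsymbol v_i|\le(H-1)/2$.

Consequently, at most $Sm'$ digits are wrong. The code has dimension $d$ and length $Bm'\ge d+2Sm'$, so (F2) recovers $\boldsymbol k$ modulo $q$. Since $q>2N$, this determines $\boldsymbol k$.

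*Cost.* There are at most $24BTM_0m$ samples. Here $T$ is of order $L$, $M_0=\mathcal O(1+sL/m)$ and $B\le1+d/m+20E/(mT)$, which gives the bound for $n$. All vectors are stored by their non-zero entries. The operation counts for steps 1 and 2 of Algorithm 1 hold for any input, so the subroutine calls and medians cost $\tilde{\mathcal O}(n)$ in total. Steps 3 and 4 cost $\tilde{\mathcal O}(sBm')$, and $Bm'=\mathcal O(d+E)$. Finally, $\log R$ and $\log H$ are $\mathcal O(L)$, so (2.4) gives $b=\mathcal O(mL+\log\Lambda)$. ∎

For $m=1$, we obtain $\tilde{\mathcal O}(s(d+E))$ samples and operations with $\mathcal O(L+\log\Lambda)$ bits per sample. For $m=\lceil sL\rceil$, we obtain $\mathcal O(E+sL^2+dL)$ samples with $\mathcal O(sL^2+\log\Lambda)$ bits.

## 3 Lower bounds

The first bound is the usual Singleton argument. We include it for completeness.

**Theorem 3.1.** *Let $2s\le|\Gamma|$. If $n$ fixed nodes determine every polynomial (1.1) from all data satisfying (1.2) with $\eta=0$, then $n\ge2s+2E$.*

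*Proof.* Suppose that $n<2s+2E$. Any $2s$ frequencies support a non-zero polynomial that vanishes at the first $\min\{n,2s-1\}$ nodes. Write it as $p-p'$, where $p$ and $p'$ have at most $s$ terms each. Their samples differ in at most $2E$ positions. Hence some data vector is within $E$ changes of both. ∎

The second bound shows that correcting many outliers requires accurate samples.

**Theorem 3.2.** *Let $s\le|\Gamma|$, $b\ge0$ and $r:=\lceil b+\log_2s\rceil+2$. Consider a randomized, possibly adaptive algorithm that takes at most $n$ samples. Suppose that, with probability at least $3/4$, it returns the support and all coefficients up to $1/4$, for every $p$ of the form (1.1) whose non-zero coefficients have modulus in $[1,3]$ and every way of answering that obeys (1.2) with $\eta=2^{-b}$. Then*

$$n\ge\frac{\log_2\binom{|\Gamma|}s-1}{2r}\qquad\text{and}\qquad n\ge\frac E4\Big(\frac{\min\{\lfloor s^{1/t}\rfloor,\,2N+1\}}{2r}\Big)^t\quad(1\le t\le d).$$

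*Proof.* For the first bound, consider polynomials with $s$ coefficients equal to $1$. Round the real and imaginary parts of all samples to multiples of $2^{-b}$. Each part takes at most $2s2^b+2\le2^r$ values. For fixed internal randomness, the algorithm thus has at most $2^{2rn}$ possible outputs. Averaging over all supports gives $2^{2rn}\ge\frac34\binom{|\Gamma|}s$.

For the second bound, let $E\ge1$, $s_0:=\min\{\lfloor s^{1/t}\rfloor,2N+1\}$ and $\ell:=\lceil s_0/r\rceil$. Since $r(\ell-1)<s_0$, the polynomial

$$\prod_{i=1}^t\mathrm e(-Nx_i)\Big(\frac1\ell\sum_{\nu=0}^{\ell-1}\mathrm e(\nu x_i)\Big)^r$$

has its frequencies in a box $I\subset\Gamma$ with $s_0^t\le s$ elements. Its coefficients are non-negative and sum to $1$. Let $\varphi$ be its multiple with largest coefficient $1$. The scaling factor is at most $s$.

If the distance of $x_i$ from $\mathbb Z$ is at least $1/\ell$, the corresponding inner average has modulus at most $1/2$. Therefore $|\varphi|\le s2^{-r}\le2^{-b}$ outside a set $U\subset\mathbb T^d$ of measure at most $(2r/s_0)^t$.

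Put $p_0:=2\sum_{\boldsymbol k\in I}\mathrm e(\boldsymbol k\cdot\circ)$ and $p_{\boldsymbol\xi}^*:=p_0+\varphi(\circ-\boldsymbol\xi)$, where $\boldsymbol\xi$ is uniform on $\mathbb T^d$. Both polynomials are admissible. One of their coefficients differs by $1$ in modulus, so no output is correct for both.

Run the algorithm on exact samples of $p_0$. Its nodes are independent of $\boldsymbol\xi$. If the asserted bound fails, the expected number of nodes in $U+\boldsymbol\xi$ is less than $E/4$. With probability greater than $3/4$, this number is then at most $E$.

On the input $p^*_{\boldsymbol\xi}$, answer with the values of $p_0$ as long as (1.2) permits, and truthfully afterwards. Whenever at most $E$ nodes lie in $U+\boldsymbol\xi$, the two runs coincide. The algorithm therefore fails on $p^*_{\boldsymbol\xi}$ with probability greater than $1/2$ on average over $\boldsymbol\xi$, a contradiction. ∎

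Now let $s\le\min\{N,\sqrt{|\Gamma|}\}$. Taking $t=1$ and using $\binom{|\Gamma|}s\ge(|\Gamma|/s)^s$, we obtain

$$n=\Omega\Big(\frac{s\,(d\log(2N+1)+E)}{b+\log(2s)}\Big).\tag{3.1}$$

For $1\le m\le\min\{s,d+E\}$, $\delta\le1/4$, $\Lambda\ge3$ and $\log\Lambda=\mathcal O(L)$, Algorithm 3 uses $\tilde{\mathcal O}(s(d+E)/m)$ samples with $b=\mathcal O(mL)$. By (3.1), this is optimal up to logarithmic factors. Moreover, (3.1) shows that any method correcting a fixed positive fraction of its samples needs $b+\log(2s)=\Omega(s)$.

## 4 Conclusion

We have shown that sparse trigonometric polynomials can be reconstructed efficiently from $2s+2E$ samples along a rank-1 lattice when $E$ of them are arbitrarily wrong. Thus each outlier costs two additional samples, as it does for a Reed–Solomon code, although the frequencies are unknown. Table 4.1 compares the methods.

| method | outliers | samples | operations | accuracy of the other samples |
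|---|---|---|---|---|
| [19], Algorithm 2 | $0$ | $\mathcal O(ds^2N)$ | $\mathcal O(ds^3+ds^2N\log(sN))$ | exact in the analysis |
| [19], Prony variant | $0$ | $\mathcal O(ds+dN)$ | $\mathcal O(ds^3)$ | exact in the analysis |
| [5] | $E$ | $2s(2E+1)$ | polynomial | exact |
| Algorithm 1 | $E$ | $n=2s+2E$ | $\tilde{\mathcal O}(n)+\mathcal O(ds)$ | polynomially many bits |
| Algorithm 2 | $E$ | $n=2s+2E$ | $\tilde{\mathcal O}(ns^2+n^2)+\mathcal O(ds)$ | exact |
| Algorithm 3 | $E$ | $\tilde{\mathcal O}(s(d+E)/m)$ | $\tilde{\mathcal O}(s(d+E))$ | $\mathcal O(mL+\log\Lambda)$ bits |

*Table 4.1: The first two rows assume $\sqrt N\lesssim s\lesssim N^d$. Algorithm 1 attains a prescribed relative accuracy. Algorithm 3 is randomized, assumes dynamic range at most $\Lambda$, and is listed for $m\le\min\{s,d+E\}$.*

The operation counts refer to exact arithmetic. Algorithm 1 would need multiple precision in practice, Algorithm 2 uses exact tests for equality, and we report no numerical experiments. When $N$ is much smaller than $s$, there is a gap between Theorems 2.6 and 3.2, and the least accuracy that permits a constant fraction of outliers remains open.
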